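# How Private Can a Condorcet Rule Be? A Threshold at Twelve Candidates under Impartial Culture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The winner of an election usually carries some information about each vote. Liu, Lu, Xia and Zikas measured this leakage by the parameter $\delta$ of exact distributional differential privacy. For $n$ independent uniform votes, they proved $\delta=\Theta(1/\sqrt n)$ for a broad class of monotone rules, including several standard Condorcet rules.

We determine when a Condorcet-consistent rule can do better in this model, for a fixed number $m$ of candidates and large $n$. If $2\le m\le 11$, every such rule has $\delta=\Omega(1/\sqrt n)$, even if it is randomized and satisfies no other axiom. If $m\ge 12$, there is a deterministic, Pareto efficient, Condorcet-consistent rule with $\delta=0$. If this rule must also be anonymous, $\delta$ can still be exponentially small.

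We also consider observers who know some of the votes. For large $m$, and $n$ large in terms of $m$, the winner of a Condorcet-consistent rule can be independent of every set of at most $0.3\ln m$ votes, but not of every set of $\lceil\ln m\rceil$ votes.

## 1 Introduction

Suppose that ballots are collected with perfect secrecy and only the winner is announced. An observer may still learn something about your vote, since a candidate you ranked highly was slightly more likely to win. Noise can hide this effect, but it sometimes overturns a clear result. Can a rule respect every clear result and still reveal nothing about your vote?

A classical notion of a clear result is a *Condorcet winner*: a candidate who beats every other candidate by a strict majority. A rule is *Condorcet-consistent* if it elects this candidate whenever one exists. No such rule is $\epsilon$-differentially private [3].

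Liu, Lu, Xia and Zikas [1] instead study voting through distributional differential privacy (DDP) [2], where the unknown votes of other voters provide the cover. Under impartial culture, that is, for independent uniform votes, they prove that the exact parameter is $\delta=\Theta(1/\sqrt n)$ for generalized scoring rules (GSRs) satisfying monotonicity, canceling-out and local stability. They apply this to Condorcet rules such as maximin, Copeland and Schulze.

Their lower bound uses monotonicity to ensure that all pivotal profiles push the winning probability in the same direction. A general Condorcet rule is unconstrained when there is no Condorcet winner. It could use those profiles to cancel the leakage from the others. We determine exactly when this is possible.

### 1.1 Contributions

Our main result strengthens the lower bound of [1] for few candidates, and shows that the strengthening fails completely for more.

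**Theorem 1 (Informal, see Theorem 4).** *Assume impartial culture, fix $m\ge2$, and let $n$ be large.*

1. *If $m\le 11$, every Condorcet-consistent mechanism has $\delta\ge 1/(250\sqrt n)$.*
2. *If $m\ge 12$, some deterministic, Pareto efficient, Condorcet-consistent mechanism has $\delta=0$. Another is also anonymous and has $\delta\le e^{-\Omega(n)}$.*

For $m\ge12$ we also give a Condorcet-consistent GSR with $\delta=o(1/\sqrt n)$ that satisfies canceling-out and local stability. Thus monotonicity cannot be removed from [1, Theorem 8], even for Condorcet rules.

The proof reduces the question to the sign of one number. Consider the rule that elects the Condorcet winner if there is one, and the *Borda loser* otherwise. If its winner has an above-average Borda score in expectation, then the same is true of every Condorcet rule, and this is a leak. We show that in large elections the Borda score is the only obstruction. We then bound the expectation by classical moments of Gaussian maxima, and use two rounding arguments to remove the randomness from the resulting mechanisms.

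The analysis in [1] gives the observer no auxiliary information. Our second result determines, up to a constant factor, how many known votes perfect privacy can tolerate.

**Theorem 2 (Informal, see Theorem 5).** *Assume impartial culture, with $m$ large and $n$ large in terms of $m$. The largest $k$ for which the winner of some Condorcet-consistent mechanism is independent of every $k$ votes is $\Theta(\log m)$.*

These constructions mark the limits of the lower bound and are not proposals for real elections. They rely on the uniform distribution, and they favor weak candidates when there is no Condorcet winner. We do not estimate how large $n$ must be.

### 1.2 Organization

Section 2 fixes notation. Section 3 gives a criterion for perfect privacy, Section 4 evaluates it, and Section 5 treats auxiliary information. Appendix A discusses related work, and Appendix B contains the rounding arguments.

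## 2 Preliminaries and Notation

Let $\mathcal C$ be a set of $m\ge 2$ candidates and $\mathcal L$ the set of its $N=m!$ rankings. The database $X=(X_1,\dots,X_n)$ is uniform on $\mathcal L^n$. Unless stated otherwise, $n\to\infty$ and all other parameters are fixed.

A *mechanism* $M$ elects $a$ on database $x$ with probability $p_a(x)$. It is *noiseless* if it is deterministic, *anonymous* if it depends only on the histogram of votes, and *neutral* if it commutes with relabeling the candidates. It is *Pareto efficient* if it never elects a candidate to whom some other candidate is unanimously preferred.

Following [1, Equation (1)], $M$ is $(0,\delta)$-exact DDP (eDDP) for

$$\delta=\max_{i,\ \mathcal S\subseteq\mathcal C,\ V,V'\in\mathcal L}\big[\Pr(M(X)\in \mathcal S\mid X_i=V)-\Pr(M(X)\in \mathcal S\mid X_i=V')\big].$$

**Definition 1 ($k$-independence).** $M$ is *$k$-independent* if $M(X)$ is independent of $(X_i)_{i\in S}$ whenever $|S|\le k$.

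Thus 1-independence means $\delta=0$. In general, $k$-independence means perfect privacy against an observer who knows any fixed $k-1$ other votes.

Let $F(x)$ consist of the Condorcet winner of $x$ if there is one, and of all Pareto optimal candidates otherwise. A mechanism is *admissible* if it always chooses from $F(x)$. A database is *free* if it has no Condorcet winner and contains every ranking. In that case $F(x)=\mathcal C$.

**The Gaussian limit.** Let $H$ be the histogram of $X$ and put $G^n(V)=(H(V)-n/N)/\sqrt n$. Then $G^n$ converges in law to a centered Gaussian vector $G$, which is nondegenerate on the hyperplane $\mathcal H$ of vectors with sum zero.

Let $\sigma_{ab}(V)$ be $1$ if $V$ prefers $a$ to $b$, and $-1$ otherwise. For $g\in\mathcal H$, define the normalized margins and Borda scores

$$D_{ab}(g)=\sqrt3\sum_V g(V)\sigma_{ab}(V),\qquad W_a(g)=\frac{1}{\sqrt{m(m+1)}}\sum_{b\ne a}D_{ab}(g).$$

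We omit the argument when it is $G$. For a uniform vote, $\sigma_{ab}$ and $\sigma_{ac}$ have correlation $1/3$, and disjoint pairs are uncorrelated. We may therefore write

$$D_{ab}=Y_a-Y_b+Z_{ab},\tag{1}$$

where all $Y_a$ and $Z_{ab}$ are standard normal, and independent apart from $Z_{ba}=-Z_{ab}$. It follows that $\mathrm{Cov}(W_a,W_b)=\mathbf 1[a=b]-1/m$. So $W$ is distributed as $m$ independent standard normals minus their average.

Let $F_0(g)=\{a\}$ if $D_{ab}(g)>0$ for all $b\neq a$, and let $F_0(g)=\mathcal C$ if there is no such $a$. Let $E_a$ be the event $F_0(G)=\{a\}$, and put $E=\bigcup_aE_a$ and $P_m=\Pr(E)$. By (1), $P_m<1$ for $m\ge3$. For a family $q=(q_a)_{a\in\mathcal C}$ of polynomials on $\mathcal H$, define

$$\Psi(q)=\mathbb E\min_{a\in F_0(G)}q_a(G).$$

The integrand is continuous outside a null set and has polynomial growth. Each moment of $G^n$ is bounded in $n$, and $F(X)=F_0(G^n)$ with probability tending to one. Hence

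$$\mathbb E\min_{a\in F_0(G^n)}q_a(G^n)\to\Psi(q),\qquad \mathbb E\min_{a\in F(X)}q_a(G^n)\to\Psi(q).\tag{2}$$

## 3 A Criterion for Perfect Privacy

In this section we show that the privacy of Condorcet rules is governed by

$$\Gamma_m=\Psi(W)=\sum_a\mathbb E[W_a;E_a]+\mathbb E\big[\min_aW_a;E^c\big].$$

**Theorem 3 (Borda criterion).**

1. *Every Condorcet-consistent mechanism has $\delta\ge(\Gamma_m-o(1))/(2\sqrt{3n})$, where the $o(1)$ term does not depend on the mechanism.*
2. *Suppose $m\ge4$ and $\Gamma_m<0$. For all large $n$, there is an admissible mechanism of each of the following kinds:*
   - *(a) anonymous and neutral, possibly randomized, with $\delta=0$;*
   - *(b) noiseless, with $\delta=0$;*
   - *(c) noiseless and anonymous, with $\delta\le e^{-\Omega(n)}$.*

We need four lemmas. Let $Q_k$ be the finite-dimensional space of families $q$ of polynomials of degree at most $k$ on $\mathcal H$ such that $\sum_aq_a=0$ and $q_{\pi a}(\pi g)=q_a(g)$ for every relabeling $\pi$.

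**Lemma 1 (Duality).** *Let $m\ge3$, and suppose $\Psi(q)<0$ for every nonzero $q\in Q_k$. There is $\eta>0$ such that, for all large $n$, some admissible, anonymous, neutral mechanism is $k$-independent and has $p_a(x)\ge\eta$ for all $a$ and all free $x$.*

*Proof.* Fix a norm on $Q_k$. By compactness, $\Psi\le-2c$ on its unit sphere for some $c>0$. The expressions in (2) are Lipschitz in $q$, uniformly in $n$, so they converge uniformly on the sphere. They are therefore at most $-c$ there for large $n$.

A mechanism $p$ defines the linear functional $\ell_p(q)=\mathbb E\sum_ap_a(X)q_a(G^n)$. Let $u$ choose uniformly from $F(x)$. As $p$ ranges over admissible, anonymous, neutral mechanisms, the functionals $\ell_{(1-\varepsilon)p+\varepsilon u}$ form a compact convex subset of the dual of $Q_k$.

Given a unit vector $q$, let $p$ choose uniformly among the minimizers of $q_a(G^n)$ in $F(X)$. This mechanism is anonymous and neutral, and

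$$\ell_{(1-\varepsilon)p+\varepsilon u}(q)\le-(1-\varepsilon)c+O(\varepsilon)<0$$

for a small $\varepsilon>0$ independent of $n$ and $q$. So no hyperplane strictly separates the convex set from zero, and the set contains zero. We obtain a mechanism $p$ with $\ell_p=0$ on $Q_k$ and $p_a\ge\eta:=\varepsilon/m$ on free databases.

Now fix $a$ and a polynomial $f$ of degree at most $k$, and put $q_b=(\mathbf 1[b=a]-1/m)f$. Averaging this family over relabelings puts it in $Q_k$. By neutrality, the averaging does not change $\ell_p(q)$. Hence

$$\mathbb E[(p_a(X)-1/m)f(G^n)]=0.$$

Given $H$, the probability that $k$ specified voters cast specified votes is a polynomial of degree $k$ in $H$. Taking it as $f$ and using anonymity proves $k$-independence. □

**Lemma 2 (Linear families).** *Every $q\in Q_1$ satisfies $q_a(G)=\lambda W_a+R_a$, where $\lambda\in\mathbb R$ and $R$ is a centered Gaussian vector independent of the margins $D$.*

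*Proof.* The constant terms of the $q_a$ are equal and sum to zero, so they vanish. By symmetry, $q_a(g)=\sum_Vg(V)s(\mathrm{rank}_V(a))$ for some $s\in\mathbb R^m$ with sum zero.

Write $s$ as a multiple of $\beta(j)=m+1-2j$ plus a vector $s'$ orthogonal to $\beta$. The first part gives a multiple of $W_a$. For the second part, $s'(\mathrm{rank}_V(a))$ is uncorrelated with $\sigma_{bc}$ when $a\notin\{b,c\}$, as we see by exchanging $b$ and $c$. It is also uncorrelated with $\sigma_{ab}$, because $\mathbb E[\sigma_{ab}\mid\mathrm{rank}(a)=j]=\beta(j)/(m-1)$. Uncorrelated jointly Gaussian vectors are independent. □

The next two lemmas are proved in Appendix B.

**Lemma 3 (Exact rounding).** *Under the hypothesis of Lemma 1, for all large $n$ some admissible noiseless mechanism is $k$-independent.*

**Lemma 4 (Anonymous rounding).** *Under the hypothesis of Lemma 1 with $k=1$ and $m\ge4$, for all large $n$ some admissible, noiseless, anonymous mechanism has $\delta\le e^{-\Omega(n)}$.*

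*Proof of Theorem 3.* For part 1, the law of $M(X)$ given $X_i=V$ is within total variation distance $\delta$ of its unconditional law. The vector $\beta$ has mean zero and range $2(m-1)$. Therefore

$$\mathbb E\,\beta\big(\mathrm{rank}_{X_i}(M(X))\big)\le2(m-1)\delta.$$

Summing over $i$ and normalizing gives $\mathbb E\,W_{M(X)}(G^n)\le2\sqrt{3n}\,\delta$. Since $M(X)\in F_0(G^n)$, the left side is at least $\Gamma_m-o(1)$ by (2).

For part 2, take a nonzero $q\in Q_1$ and apply Lemma 2. The set $F_0(G)$ depends only on $D$, so Jensen's inequality gives $\Psi(q)\le\Psi(\lambda W)$. There are three cases.

- If $\lambda>0$, then $\Psi(\lambda W)=\lambda\Gamma_m<0$.
- If $\lambda<0$, then $\Psi(\lambda W)=\lambda\,\mathbb E\max_{a\in F_0(G)}W_a<0$. Indeed, $W_a>0$ on $E_a$, and $\max_aW_a>0$ almost surely.
- If $\lambda=0$, then $\Psi(q)=(1-P_m)\,\mathbb E\min_aR_a<0$, because $R$ is nonzero and its coordinates sum to zero.

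Lemmas 1, 3 and 4 now give (a), (b) and (c). □

The leading term of the leakage can also be canceled within the class studied in [1].

**Proposition 1 (A GSR below $1/\sqrt n$).** *If $m\ge3$ and $\Gamma_m<0$, some Condorcet-consistent GSR with canceling-out and local stability has $\delta=o(1/\sqrt n)$.*

*Proof.* For $\theta\in[0,1]$, let $r_\theta$ elect the Condorcet winner if there is one. Otherwise it elects the candidate whose score $W_a$ is closest to $\theta\max_bW_b+(1-\theta)\min_bW_b$, with ties broken in a fixed order.

The winner is determined by the signs of finitely many linear forms in the margins. So $r_\theta$ is a GSR, and adding one copy of every ranking does not affect it. Local stability [1, Definition 5] is witnessed by a large majority of identical votes $b\succ a\succ\cdots$, in which $a$ is then raised to first place.

At $G$, ties for the closest score have probability zero. Hence $\gamma(\theta)=\mathbb E\,W_{r_\theta(G)}$ is continuous. Since $\gamma(0)=\Gamma_m<0<\gamma(1)$, we can choose $\theta$ with $\gamma(\theta)=0$. For $r=r_\theta$,

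$$\sqrt n\,\big[\Pr(r=a\mid X_1=V)-\Pr(r=a)\big]=N\,\mathbb E[G^n(V);r=a]\to N\,\mathbb E[G(V);r(G)=a].$$

Averaging over relabelings as in Lemma 1 expresses this limit as $\mathbb E\,q_{r(G)}(G)$ for some $q\in Q_1$. Since $r(G)$ depends only on $D$, Lemma 2 shows that it equals $\lambda\gamma(\theta)=0$. □

## 4 Concrete Evaluation of the Criterion

In this section we find the sign of $\Gamma_m$ for every $m$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $\mu_j$ and $\nu_j$ be the first and second moments of the maximum of $j$ independent standard normals. Put

$$d_j=\mu_j-\mu_{j-1}=\int\Phi^{j-1}(1-\Phi),\qquad A_m=\sum_a\mathbb E[W_a;E_a].$$

**Lemma 5 (The Condorcet winner).**

$$P_m=\frac{2\sqrt\pi\,\mu_{m+1}}{m+1},\qquad A_m=\frac{2\sqrt{2\pi}\,(\nu_{m+1}-1)}{\sqrt{m(m+1)}}.$$

*Proof.* The variable $Y_a/\sqrt2$ has density $2\sqrt\pi\varphi^2$. Given $Y_a=\sqrt2y$, the event $E_a$ has probability $\Phi(y)^{m-1}$ by (1). Integration by parts gives

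$$P_m=2\sqrt\pi\int\varphi\,(\Phi^m)'=2\sqrt\pi\int y\varphi\,\Phi^m,\tag{3}$$

which is the first formula.

Let $\kappa=\sqrt{(m+1)/m}$. We have $\mathrm{Cov}(W_a,D_{ab})=\kappa$ and $\mathrm{Cov}(Y_a,D_{ab})=1$ for every $b\ne a$. So $W_a-\kappa Y_a$ is independent of $E_a$, and

$$A_m=m\kappa\,\mathbb E[Y_a;E_a]=2\kappa\sqrt{2\pi}\int y\varphi\,(\Phi^m)'=2\kappa\sqrt{2\pi}\int(y^2-1)\varphi\,\Phi^m.$$

This is the second formula. □

**Lemma 6 (The Borda loser).** *For $m\ge3$, let $L_m=A_m+P_m\mu_{m-1}-\mu_m$. Then*

$$L_m\le\Gamma_m\le L_m+2P_md_{m-1}.$$

*Proof.* Fix $a$. We have $\mathbb E\min_bW_b=-\mu_m$. On $E_a$ the minimum is not attained at $a$, so

$$\Gamma_m=A_m-\mu_m+m\,\mathbb E\big[\max_{b\ne a}(-W_b);E_a\big].\tag{4}$$

We first decouple the scores of the other candidates. Let $\xi$ be a new independent standard normal. For $b\ne a$, put

$$S_b=\xi+\sum_{c\ne a,b}Z_{cb},\qquad T_b=\frac{Z_{ab}-mY_b+S_b}{\sqrt{m(m+1)}},\qquad U_b=\frac{Z_{ab}-Y_b}{\sqrt2}.$$

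The $S_b$ are uncorrelated and have variance $m-1$. Thus the pairs $(T_b,U_b)$ are i.i.d. and independent of $Y_a$, and each consists of two positively correlated standard normals. By (1),

$$-W_b=T_b+\frac{\sum_cY_c-\xi}{\sqrt{m(m+1)}},\qquad E_a=\{U_b>-Y_a/\sqrt2\text{ for all }b\ne a\}.$$

The term added to $T_b$ is centered, does not depend on $b$, and is independent of $D$. We may therefore replace $-W_b$ by $T_b$ in (4).

Condition on $Y_a=\sqrt2y$ and on $E_a$. The $T_b$ are then i.i.d., with tail $h(t)=\Pr(T_b>t\mid U_b>-y)$. This tail satisfies

$$1-\Phi(t)\le h(t)\le\frac{1-\Phi(t)}{\Phi(y)},$$

where the first inequality follows from positive correlation. The conditional mean of $\max_bT_b$ equals $\mu_{m-1}+\int\big[\Phi^{m-1}-(1-h)^{m-1}\big]$. By convexity of $z^{m-1}$, the integral lies between $0$ and

$$(m-1)\int\Phi^{m-2}\,\big(h-(1-\Phi)\big)\le(m-1)\Big(\frac1{\Phi(y)}-1\Big)d_{m-1}.$$

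Multiply by $m\Phi(y)^{m-1}$ and average over $y$. This gives

$$0\le\Gamma_m-L_m\le\big(mP_{m-1}-(m-1)P_m\big)d_{m-1}.$$

Finally, $mP_{m-1}\le(m+1)P_m$ by Lemma 5, since $\mu_m\le\mu_{m+1}$. □

Our only numerical inputs are $\mu_j$ and $\nu_j$ for $j\le13$, which Teichroew [4] tabulates to ten decimal places. The last three columns below follow from Lemmas 5 and 6.

| $m$ | $\mu_m$ | $\nu_m$ | $P_m$ | $A_m$ | $L_m$ |
|---|---|---|---|---|---|
| 2 | 0.56419 | 1.00000 | 1.0000 | 0.5642 | |
| 3 | 0.84628 | 1.27566 | 0.9123 | 0.7979 | 0.466 |
| 4 | 1.02938 | 1.55133 | 0.8245 | 0.8968 | 0.565 |
| 5 | 1.16296 | 1.80002 | 0.7487 | 0.9352 | 0.543 |
| 6 | 1.26721 | 2.02174 | 0.6848 | 0.9440 | 0.473 |
| 7 | 1.35218 | 2.22030 | 0.6308 | 0.9376 | 0.385 |
| 8 | 1.42360 | 2.39953 | 0.5849 | 0.9232 | 0.291 |
| 9 | 1.48501 | 2.56262 | 0.5455 | 0.9047 | 0.196 |
| 10 | 1.53875 | 2.71210 | 0.5113 | 0.8843 | 0.105 |
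| 11 | 1.58644 | 2.85003 | 0.4813 | 0.8631 | 0.017 |
| 12 | 1.62923 | 2.97802 | 0.4548 | 0.8419 | −0.066 |
| 13 | 1.66799 | 3.09740 | | | |

**Table 1.** Moments of Gaussian maxima and the lower bound $L_m$ on $\Gamma_m$.

**Theorem 4 (Exact DDP of Condorcet rules).** *Fix $m\ge2$, and let the number $n$ of i.i.d. uniform votes be sufficiently large.*

1. *If $m\le11$, every Condorcet-consistent mechanism has $\delta\ge1/(250\sqrt n)$.*
2. *If $m\ge12$, then $\Gamma_m<0$. Hence the three mechanisms of Theorem 3(2) and the GSR of Proposition 1 exist.*

*Proof.* We have $\Gamma_2=A_2$. So Table 1 and Lemma 6 give $\Gamma_m>0.016$ for all $m\le11$. Since $0.016/(2\sqrt3)>1/250$, part 1 follows from Theorem 3.

For $m\ge12$, write the upper bound of Lemma 6 as

$$\Gamma_m\le A_m-(1-P_m)\mu_m+P_m(2d_{m-1}-d_m).$$

We bound each term uniformly in $m$. Pairing $y$ with $-y$ shows that

$$\int y\,\psi(y)\,\Phi^i(1-\Phi)^j\ge0\quad\text{for }i\ge j\ge1\text{ and bounded even }\psi\ge0.\tag{5}$$

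By (3) and (5), $P_m$ is nonincreasing. Also, $\mu_m$ increases, while $2d_{m-1}-d_m=\int\Phi^{m-2}(1-\Phi)(2-\Phi)$ is positive and decreases. Evaluating at $m=12$ gives

$$(1-P_m)\mu_m\ge0.888,\qquad P_m(2d_{m-1}-d_m)\le0.024.$$

Next, $\nu_{j+1}-\nu_j=\int2y\,\Phi^j(1-\Phi)$ is nonincreasing for $j\ge2$, by (5). Since $\nu_{13}\le3.1$ and $\nu_{13}-\nu_{12}\le0.12$, we get $\nu_{m+1}-1\le0.12(m+5.5)$. The ratio $(m+5.5)/\sqrt{m(m+1)}$ decreases, so

$$A_m\le 2\sqrt{2\pi}\cdot2.1/\sqrt{156}<0.843.$$

Altogether, $\Gamma_m\le0.843-0.888+0.024<0$. □

The upper bound for histograms [1, Theorem 7] applies to every anonymous rule, which gives the following.

**Corollary 1.** *For $2\le m\le11$ and i.i.d. uniform votes, every anonymous Condorcet-consistent rule is $(0,\Theta(1/\sqrt n))$-eDDP.*

This includes the rules of Dodgson, Nanson and Baldwin with a fixed tie-breaking order. In general these rules are not monotone, so [1, Theorem 8] does not cover them.

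## 5 Perfect Privacy with Auxiliary Information

In this section the observer also knows some of the other votes.

**Theorem 5 (Tolerating known votes).** *Let $m$ be sufficiently large, fix $k\ge1$, and let the number $n$ of i.i.d. uniform votes be sufficiently large in terms of $m$ and $k$.*

1. *If $k\le0.3\ln m$, some admissible noiseless mechanism is $k$-independent.*
2. *If $k\ge\ln m$, no Condorcet-consistent mechanism is $k$-independent.*

*Proof.* Here $o(1)$ refers to $m\to\infty$. We use the standard facts $\mu_m\sim\sqrt{2\ln m}$ and $\nu_m\ge\mu_m^2$. With Lemma 5, they give

$$P_m=m^{-1+o(1)},\qquad (A_m/P_m)^2\ge(4-o(1))\ln m.$$

For part 1, take a nonzero $q\in Q_k$. The variables $q_a(G)$ have the same law and sum to zero, so they are centered. Normalize so that $\|q_a\|_2=1$.

Gaussian hypercontractivity states that $\|f\|_4\le3^{k/2}\|f\|_2$ for every polynomial $f$ of degree at most $k$ [5]. By Hölder's inequality it implies $\|q_a\|_1\ge3^{-k}$. Hence $\mathbb E\min(q_a,0)\le-3^{-k}/2$. Since $\min_bq_b\le\min(q_a,0)$,

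$$\begin{aligned}\Psi(q)&\le m\,\mathbb E[q_a;E_a]+\mathbb E[|q_a|;E]+\mathbb E\min(q_a,0)\\&\le 3^{k/2}\,m\,(P_m/m)^{3/4}+P_m^{1/2}-3^{-k}/2\\&\le3^{k/2}m^{-1/2+o(1)}-3^{-k}/2.\end{aligned}$$

This is negative for large $m$, because $3^{3k/2}\le m^{0.495}$. Lemma 3 applies.

For part 2, let $d=\lfloor(\ln m)/2\rfloor$. The polynomial $W_a(G^n)^{2d}$ is a sum of functions of at most $k$ votes each. So a $k$-independent mechanism satisfies

$$\mathbb E[W_a(G^n)^{2d};M(X)=a]=\Pr(M(X)=a)\,\mathbb E\,W_a(G^n)^{2d}.$$

Suppose Condorcet-consistent mechanisms with this property exist for infinitely many $n$. Restrict the left side to the event that $a$ is the Condorcet winner, sum over $a$, and pass to the limit. As $\mathrm{Var}\,W_a\le1$, this gives

$$\sum_a\mathbb E[W_a^{2d};E_a]\le(2d-1)!!\le d^d.$$

By Jensen's inequality, the left side is at least $P_m(A_m/P_m)^{2d}$. Hence

$$1\ge P_m(8-o(1))^d=m^{(\ln8)/2-1-o(1)}.$$

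This is false for large $m$, since $\ln8>2$. □

## A Related Literature

**Privacy in voting.** The closest work is [1], whose model and privacy parameter we use. Li et al. [3, 6] study conflicts between differential privacy and voting axioms, including the Condorcet criterion. Hillebrand et al. [7] study the margins at which a private mechanism reliably returns the true winner. These three papers concern worst-case privacy obtained through noise. We know of no earlier perfectly private Condorcet rule in the distributional model.

**Correlation immunity.** Independence from every small set of inputs is known as correlation immunity [8]. For single inputs it is also called perfect sample privacy [9]. Dachman-Soled et al. [10] use polynomial duality and hypercontractivity to find correlation-immune functions close to a given Boolean function. Lemma 1 and Theorem 5(1) adapt these ideas to a function with many outcomes whose values are prescribed on part of its domain.

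**Random elections.** The Gaussian limit of the margins and the probabilities $P_m$ are classical; see [11, 12]. So is the link between equicorrelated orthant probabilities and normal order statistics [13], which underlies Lemma 5.

**Rounding.** Appendix B uses the linear-algebraic rounding step familiar from Beck and Fiala [14]. Its switches are versions of the trades used in design theory, and setting them aside in advance is the absorption method.

## B A Criterion for Perfect Privacy (Cont'd)

Both proofs start from the mechanism $p$ of Lemma 1, whose winner is uniform by neutrality. Both use the following claim.

**Claim 1.** *Fix a set of inputs and $K$ linear functionals of a mechanism. The mechanism can be changed on those inputs so that it is randomized on at most $K$ of them. The functionals keep their values, and no zero probability becomes positive.*

*Proof.* If more than $K$ of the inputs are randomized, some nonzero perturbation of their positive probabilities preserves the functionals and the total at each input. Follow it until a probability becomes zero, and repeat. □

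### B.1 Proof for Lemma 3

Fix a ranking $V_0$ and a candidate $a_0$. A *type* is a triple $(S,v,a)$, where $S$ is a set of at most $k$ voters, $v\in(\mathcal L\setminus\{V_0\})^S$, and $a\ne a_0$. There are $K=O(n^k)$ types. Define

$$\Lambda_{S,v,a}(p)=\sum_{x:\,x_S=v}\big(p_a(x)-1/m\big).$$

By inclusion–exclusion, $\Lambda=0$ exactly when the mechanism is $k$-independent with a uniform winner. For a noiseless mechanism and $n>k$, every entry of $\Lambda$ is an integer.

A *switch* of type $(S,v,a)$ is a cube of $2^{|S|}$ free databases, in which vote $i\in S$ ranges over $\{V_0,v_i\}$ and the other votes are fixed. In the *on* state, it elects $a$ at corners where an even number of the votes in $S$ equal $V_0$, and $a_0$ at the other corners. The *off* state exchanges these two winners.

Turning a switch on increases its own entry of $\Lambda$ by one. It does not change entries with $S'\not\supseteq S$, because the contributions cancel along a coordinate in $S\setminus S'$. It does not change the other entries with $S'=S$, and it changes those with $S'\supsetneq S$ by at most one. Processing types in order of increasing $|S|$ therefore gives:

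> (∗) A vector with entries at most $B$ in absolute value can be canceled by a combination of switch effects with coefficients at most $B(K+1)^k$ in absolute value. If the vector is integral, so are the coefficients.

For large $n$, we can choose any polynomial number of disjoint switches of prescribed types. Indeed, by (1), in a constant fraction of all databases every candidate loses some comparison by more than $2k$ and every ranking occurs more than $k$ times. Changing the votes in $S$ in any such database gives a switch of any desired type. Each database already used excludes at most $N^k$ of these exponentially many choices.

We now modify $p$ in four steps.

1. Reserve $2K(K+1)^k$ disjoint switches of each type. Set half of them on and half off. This changes $\Lambda$ by a polynomial amount.
2. Restore $\Lambda=0$ using (∗) with real coefficients. To do so, spread the correction over polynomially many further disjoint switches. On each, add to $p$ a multiple in $[-\eta,\eta]$ of the difference between its on and off states. All probabilities remain nonnegative.
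3. Apply Claim 1 outside the reserved switches. On the at most $K$ inputs that remain randomized, choose any winner of positive probability. The mechanism is now noiseless, and $\Lambda$ is integral with entries at most $K$ in absolute value.
4. Cancel this vector by toggling reserved switches, as (∗) permits.

Every step preserves admissibility. The result is noiseless and has $\Lambda=0$. □

### B.2 Proof for Lemma 4

The idea is to pass the rounding error to successively less likely histograms. Let $w(H)$ be the probability of histogram $H$. For an anonymous mechanism, define

$$\Delta_{a,V}=\Pr(M(X)=a\mid X_1=V)-\frac1m=\frac Nn\sum_Hw(H)H(V)p_a(H)-\frac1m.$$

Then $\sum_a\Delta_{a,V}=0$ and $\delta\le m\|\Delta\|_\infty$. Initially $\Delta=0$. We use two operations.

*Rounding.* By Claim 1, we can make the mechanism noiseless on any set of histograms while preserving admissibility. This changes $\Delta$ by at most a constant times the largest weight in that set.

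*Correcting.* For a histogram $J$ of $n-1$ votes, its *star* consists of the $N$ histograms $J+V$ obtained by adding one vote. Adding $u_V/w(J+V)$ to each $p_a(J+V)$ changes row $a$ of $\Delta$ by

$$\frac Nn\,(I+J\mathbf 1^{\mathsf T})\,u.$$

The matrix $I+J\mathbf 1^{\mathsf T}$ has inverse $I-J\mathbf 1^{\mathsf T}/n$, whose entries are at most one in absolute value. So a star can cancel an error of size $\varepsilon$ by changing probabilities by at most $n\varepsilon/w_{\min}$, where $w_{\min}$ is its smallest weight. By linearity, these changes sum to zero over the candidates.

We next arrange stars in layers. Fix the $m$ cyclic rotations of one ranking and a large constant $C$. For each even $t$ with $n/N+C\sqrt n\le t\le2n/N$, form a histogram of $n-1$ votes with $t$ copies of each rotation. Spread its other votes as evenly as possible over the remaining rankings.

Perturb the counts of those remaining rankings by $n^2$ distinct zero-sum vectors of even integers, each of absolute value at most $\sqrt n$. There are enough such vectors because $N-m-1\ge5$. *Layer $t$* consists of the $n^2$ resulting stars. These layers have four properties.

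1. **All stars are disjoint.** Any two of their base histograms differ by at least two in some coordinate.
2. **All their histograms are free.** Every ranking occurs $\Theta(n)$ times. Each candidate loses to its cyclic predecessor by at least $(m-2)C\sqrt n-O(\sqrt n)$, where the implied constant does not depend on $C$.
3. **Weights in the same or consecutive layers differ by a bounded factor.** Moving one vote from $V$ to $V'$ multiplies the weight by $H(V)/(H(V')+1)$. Two such histograms are connected by $O(\sqrt n)$ moves with ratio $1+O(1/\sqrt n)$ and $O(1)$ moves with ratio $\Theta(1)$.
4. **Weights are $\Omega(\max_Hw(H))$ in the first layer and $e^{-\Omega(n)}$ in the last.** The first bound follows from the same ratio estimate, since all counts are $n/N+O(\sqrt n)$. The second is a Chernoff bound.

First round all histograms outside the layers. By property 4, the error is at most a constant times the smallest weight in the first layer.

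Now process the layers in increasing order. Divide the current error equally among the $n^2$ stars of the layer and correct it. Each probability changes by $O(1/n)$, which is less than $\eta$ for large $n$. So the result is a valid admissible mechanism with $\Delta=0$. Then round this layer. By property 3, the new error is at most a constant times the smallest weight in the next layer. The constant does not grow, because each correction resets the error to zero.

After the last layer, the mechanism is noiseless and anonymous, and $\|\Delta\|_\infty\le e^{-\Omega(n)}$. □
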